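# Noise Averaging in Gaussian Process Consensus Control: Nearly Tight Tracking Error Bounds on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the leader-follower protocol of Yang et al., in which first-order agents on a connected undirected graph compensate unknown dynamics with Gaussian process models trained offline. Its known error bound treats the model errors as worst-case disturbances. We show that the network averages the part caused by independent Gaussian measurement noise, although the models are evaluated at states that depend on this noise. For states in a compact domain, the noise adds a term of order $sg+s^2\vartheta$ to the ultimate error of each agent, with high probability. Here $s$ is the noise level of the models, $g$ and $\vartheta$ are explicit quantities of the network, and we suppress logarithms and the dependence on the dimension, the length scales and the ratio of the gains. An example with a linear kernel attains this order on every graph if the agents use their own models, and on every graph of bounded degree if they aggregate those of their neighbors. For the squared exponential kernel with gridded data, reduced regularization and a sufficiently slow leader, the sample size per agent that certifies a given accuracy on a path of $n$ agents drops from order $n^5$ to $n^3$, up to logarithms.

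## 1 Introduction

A controller that cancels unknown dynamics with a learned model inherits the errors of that model. Gaussian process regression (GPR) is attractive for this purpose because its errors can be bounded uniformly [2]. For a single system, such bounds show how much data a given tracking accuracy requires [3]. In a multi-agent system (MAS), the answer also depends on how the errors of many models combine in the network.

Yang et al. [1] proposed a leader-follower protocol in which each of $n$ agents aggregates the predictions of its neighbors. They showed that, with high probability, the tracking error converges to a ball of radius

$$
\frac{\sqrt{2\nu}}{k^*\lambda_{\min}(\tilde L)},\qquad \nu=\sum_{i=1}^n\big(\bar f_l^2+\|\Delta\tau(x_i)\|^2\big). \tag{1}
$$

Here $k^*$ is the smallest gain, $\tilde L$ is the grounded Laplacian, $\bar f_l$ bounds the speed of the leader, and $\Delta\tau$ is the model error. Later work treats higher-order agents [4], directed graphs and online learning [5], [6], and computational delays [7]. To our knowledge, all these analyses first bound the norm of each prediction error, so they cannot detect cancellation between agents. Discontinuous feedback can achieve exact tracking [8], but our subject is the protocol of [1].

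Cancellation is well understood in linear networks with additive noise [9] or random node dynamics [10]. It is also the basis of distributed regression, where under-regularized local estimates are averaged at a common test point [11], [12]. In a control loop, however, every agent evaluates its model at its own state, and the states can adapt to the noise. The same difficulty arises for elastic media in a random environment. There, Larkin's approximation [13] ignores the state dependence of the random forces, while the full model can have exponentially many equilibria on average [14].

The main contribution of this paper is an error bound for the nonlinear closed loop that accounts for cancellation (Theorem 1). It holds for every connected undirected graph and all positive gains. As in [1], the states lie in a compact set. We also require the measurement noise to be independent across agents. For unit gains, put $G=\tilde L^{-1}$. Up to logarithms and factors depending on the dimension and the length scales, the contribution of model noise of size $s$ is reduced from $s\sqrt n/\lambda_{\min}(\tilde L)$ in (1) to

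$$
s\,\max_i\Big(\sum_jG_{ij}^2\Big)^{1/2}+s^2\max_i\sum_jG_{ij}G_{jj}.
$$

The first term is the one Larkin's approximation predicts. The second arises because the states adapt to the noise. Theorem 2 gives an example in which both terms occur, on every graph for individual learning and on every graph of bounded degree for the aggregation rule of [1]. The bias of the models and the velocity of the leader are not averaged, and they enter the bound separately. Corollary 1 turns the bound into sample sizes for the squared exponential kernel.

Section 2 collects notation and graph estimates, and Section 3 formulates the problem. Section 4 proves the upper bound. Section 5 gives the lower bound and the sample sizes, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\operatorname{sd}$ denotes standard deviation. For $p\in\mathbb R^n$ and $e=(e_1,\dots,e_n)\in(\mathbb R^m)^n$, we put $p\odot e=(p_1e_1,\dots,p_ne_n)$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

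We use two standard facts about centered continuous Gaussian processes $X,X'$ on a compact index set [15].

- **Sudakov–Fernique inequality.** If $\operatorname{sd}(X_a-X_b)\le\operatorname{sd}(X'_a-X'_b)$ for all $a,b$, then $\mathbb E\sup X\le\mathbb E\sup X'$.
- **Borell–TIS inequality.** For $t\ge0$, $\ \mathbb P\{\sup X>\mathbb E\sup X+t\sup_a\operatorname{sd}(X_a)\}\le e^{-t^2/2}$.

### 2.2 Graph Theory

The followers $1,\dots,n$ form an undirected graph without loops, with edge set $\mathcal E$, adjacency entries $a_{ij}\in\{0,1\}$, maximal degree $d_{\max}$ and Laplacian $L$. We set $b_{ii}=1$ if follower $i$ is linked to the leader and $b_{ii}=0$ otherwise, and $\tilde L=L+\operatorname{diag}(b_{ii})$.

**Assumption 1.** The graph of the followers is connected, and some follower is linked to the leader.

Then $\tilde L$ is positive definite [16]. For gains $k_i>0$, let $K=\operatorname{diag}(k_i)$, $k^*=\min_ik_i$, $\bar k=\max_ik_i$ and $\chi=\bar k/k^*$. With $H=K\tilde L$ and $G=H^{-1}$, define

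$$
T_i=\sum_jG_{ij},\qquad g_i=\Big(\sum_jG_{ij}^2\Big)^{1/2},\qquad \vartheta_i=\sum_jG_{ij}G_{jj}.
$$

Their maxima over $i$ are denoted by $T$, $g$ and $\vartheta$.

Consider the random walk that jumps from follower $j$ to each of its neighbors, including the leader, at rate $k_j$, and is absorbed at the leader. Its transition matrix on the followers is $e^{-hH}$, which has positive entries for $h>0$. Starting from $i$, the walk spends a mean time $G_{ij}$ at $j$ and is absorbed after a mean time $T_i$. Moreover, $k_jG_{jj}=(\tilde L^{-1})_{jj}$ is the effective resistance between $j$ and the leader [17]. Hence

$$
0\le G_{ij}\le G_{jj},\qquad \frac1n\le k_jG_{jj}\le n,\qquad \max\Big\{T,\frac1{\lambda_{\min}(H)}\Big\}\le\operatorname{tr}G\le\frac{n^2}{k^*}. \tag{2}
$$

For a fixed follower $i$, which we suppress in the notation, put $p_j(h)=(e^{-hH})_{ij}$, $q_j(h)=k_jp_j(h)$ and

$$
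V(h)=\sum_jp_j(h)G_{jj},\qquad I(h)=\sum_{\{j,l\}\in\mathcal E}\Big(\sqrt{q_j(h)}-\sqrt{q_l(h)}\Big)^2 .
$$

Then $\dot p=-\tilde Lq$ and $\int_0^\infty V\,dh=\vartheta_i$. The second estimate below is an entropy dissipation argument of the kind used by Nash [18].

**Lemma 1.** With $\Lambda_0=1+\log(n^3\chi)$,

$$
\int_0^\infty\|p(h)\|\,dh\le3\sqrt{\chi\Lambda_0}\;g_i,\qquad \int_0^\infty I(h)\,dh\le\frac{\Lambda_0}4 .
$$

*Proof.* Write $\lambda=\lambda_{\min}(H)$, $N(h)^2=p(h)^\top Kp(h)$ and $\bar N^2=\sum_jk_jG_{ij}^2$. The matrix $\tilde LK$ is self-adjoint for the inner product defined by $K$. Therefore $N(h)\le\sqrt{k_i}\,e^{-\lambda h}$ and

$$
\bar N^2=\int_0^\infty\!\!\int_0^\infty N\Big(\frac{h+h'}2\Big)^2dh\,dh'=4\int_0^\infty hN(h)^2\,dh .
$$

By (2), $\bar N\ge1/(n\sqrt{k_i})$. Put $h_0=1/(nk_i)$ and $h_1=nk_i/\lambda^2$. Since $\lambda\le H_{ii}\le nk_i$, we have $h_0\le h_1$.

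The integrals of $N$ over $[0,h_0]$ and $[h_1,\infty)$ are each at most $\bar N$. By the Cauchy–Schwarz inequality and (2), the integral over $[h_0,h_1]$ is at most $\frac12\bar N\sqrt{\log(h_1/h_0)}\le\bar N\sqrt{\Lambda_0}$. The first claim follows from $\|p\|\le N/\sqrt{k^*}$ and $\bar N\le\sqrt{\bar k}\,g_i$.

Next, let $F(h)=\sum_jp_j(\log q_j-1)$. Then $F(0)=\log k_i-1$, $F(\infty)=0$, and

$$
\dot F=-\sum_{\{j,l\}\in\mathcal E}(q_j-q_l)(\log q_j-\log q_l)-\sum_jb_{jj}q_j\log q_j\le-4I-\sum_jb_{jj}q_j\log q_j .
$$

The function $(j,h)\mapsto b_{jj}q_j(h)$ is the joint density of the last follower visited and the absorption time. Its relative entropy with respect to the density $e^{-h/T_i}/(nT_i)$ is nonnegative, which gives

$$
-\int_0^\infty\sum_jb_{jj}q_j\log q_j\,dh\le1+\log(nT_i).
$$

Hence $4\int_0^\infty I\,dh\le\log(nk_iT_i)\le\Lambda_0$. ∎

## 3 Problem Formulation

The followers obey

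$$
\dot x_i=\tau(x_i)+u_i,\qquad i=1,\dots,n,
$$

where $\tau$ is the sum of the unknown dynamics and the unknown disturbance. The states belong to a compact set $\mathbb X\subset\mathbb R^m$ of diameter $\rho>0$.

**Assumption 2.** The function $\tau$ is Lipschitz on $\mathbb X$. The trajectory $x_l(t)\in\mathbb X$ of the leader is continuously differentiable, with $\|\dot x_l\|\le\bar f_l$.

With the tracking errors $e_i=x_i-x_l$, the protocol is

$$
u_i=-k_i\Big(\sum_ja_{ij}(x_i-x_j)+b_{ii}e_i\Big)-\tilde\mu_i(x_i)+v_i(t), \tag{3}
$$

where $\tilde\mu_i$ is the prediction of $\tau$ used by agent $i$. The bounded continuous feedforward term $v_i$ is optional, and [1] corresponds to $v_i=0$. We put $\bar v=\sup_{i,t}\|v_i(t)-\dot x_l(t)\|$. Thus $\bar v\le\bar f_l$ without feedforward, and $\bar v=0$ if the velocity of the leader is fed forward.

**Definition 1.** The MAS achieves practical consensus with accuracy $\epsilon$ if $\limsup_{t\to\infty}\|e_i(t)\|\le\epsilon$ for all $i$.

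Our objective is to determine this accuracy in terms of the graph and the learned models.

## 4 Distributed Learning Consensus Protocol Analysis

We first recall the predictors and split their errors into bias and noise. We then bound weighted sums of the noise uniformly over all configurations of the agents. Finally, we combine this bound with an energy estimate for the closed loop.

### 4.1 Gaussian Process Regression

**Assumption 3.** Agent $j$ has $M_j$ observations of $\tau$ at fixed inputs in $\mathbb X$. The measurement errors are $\mathcal N(0,\sigma_o^2I_m)$ and independent across observations and agents. The kernel $\kappa$ is Lipschitz, and $\kappa(x,x)>0$ on $\mathbb X$.

Let $\mathbf K_j$ be the kernel matrix of agent $j$, $\boldsymbol\kappa_j(x)$ its kernel vector, and $\mathbf Y_j\in\mathbb R^{M_j\times m}$ its observations. For $\gamma>0$, define

$$
\alpha_j(x)=(\mathbf K_j+\gamma I)^{-1}\boldsymbol\kappa_j(x),\qquad \mu_j(x)=\mathbf Y_j^\top\alpha_j(x),\qquad \sigma_j^2(x)=\kappa(x,x)-\boldsymbol\kappa_j(x)^\top\alpha_j(x).
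$$

The choice $\gamma=\sigma_o^2$ gives the posterior mean and variance used in [1].

### 4.2 Distributed Learning based on GPR

The predictions in (3) have the form $\tilde\mu_i=\sum_jw_{ij}\mu_j$. We consider individual learning, where $w_{ij}=\delta_{ij}$, and the aggregation rule of [1],

$$
w_{ij}(x)=\frac{(a_{ij}+\delta_{ij})\,\sigma_j^{-2}(x)}{\sum_l(a_{il}+\delta_{il})\,\sigma_l^{-2}(x)} . \tag{4}
$$

Let $\bar\mu_i$ be the prediction obtained when all measurement errors are set to zero. We call $\tau-\bar\mu_i$ the bias and $z_i=\bar\mu_i-\tilde\mu_i$ the noise of model $i$. The closed loop is

$$
\dot e_i=-\sum_jH_{ij}e_j+d_i(t)+z_i(x_i),\qquad \|d_i(t)\|\le\bar d_i:=\bar v+\sup_{\mathbb X}\|\tau-\bar\mu_i\|. \tag{5}
$$

The functions $A_{ij}=\sigma_ow_{ij}\alpha_j$ are Lipschitz by Assumption 3. Fix any length $\ell\in(0,\rho]$ and put

$$
\Gamma_{ij}=\max\Big\{\sup_{\mathbb X}\|A_{ij}\|,\ \ell\operatorname{Lip}(A_{ij})\Big\}.
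$$

Any positive number $s\ge\|\Gamma\|$ is called a *noise level*. It can be computed without knowing $\tau$ or the observed values.

**Lemma 2.** For all $x_j,x_j'\in\mathbb X$ and $y_j\in\mathbb R^m$,

$$
\operatorname{sd}\Big(\sum_jy_j^\top z_j(x_j)\Big)\le s\|y\|,
$$

$$
\operatorname{sd}\Big(\sum_jy_j^\top\big(z_j(x_j)-z_j(x_j')\big)\Big)\le\frac s\ell\Big(\sum_j\|y_j\|^2\|x_j-x_j'\|^2\Big)^{1/2}.
$$

*Proof.* By independence, the first variance equals $\sum_l\|\sum_jA_{jl}(x_j)y_j^\top\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. This is at most $\sum_l(\sum_j\Gamma_{jl}\|y_j\|)^2\le s^2\|y\|^2$. The second bound follows in the same way from $\|A_{jl}(x_j)-A_{jl}(x_j')\|\le\Gamma_{jl}\|x_j-x_j'\|/\ell$. ∎

Lemma 2 cannot be applied along a trajectory, because the states depend on the noise. The next lemma shows that a configuration can exploit the noise only in proportion to a weighted measure of its disagreement. For a fixed follower $i$ and $h>0$, define

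$$
Q_h(e)=\sum_{\{j,l\}\in\mathcal E}\big\|\sqrt{q_j}\,e_j-\sqrt{q_l}\,e_l\big\|^2+\sum_jb_{jj}q_j\|e_j\|^2,\qquad R_h(e)=\sqrt{Q_h(e)+s^2V},
$$

where $p$, $q$ and $V$ are evaluated at $h$. For $\delta\in(0,1)$, let

$$
\Lambda=1+\log\Big(\frac{n^3\chi}{\delta}\Big(1+\frac\rho\ell+\frac{\bar k\rho}s\Big)\Big).
$$

**Lemma 3.** Let $Z(h)$ be the smallest number such that, for all $x_0,x_1,\dots,x_n\in\mathbb X$ and $e_j=x_j-x_0$,

$$
\sum_jp_je_j^\top z_j(x_j)\le Z(h)\,\frac{s\rho}\ell\sqrt V\,R_h(e), \tag{6}
$$

$$
\Big\|\sum_jp_jz_j(x_j)\Big\|\le Z(h)\Big(s\|p\|+\frac s\ell\sqrt V\,R_h(e)\Big). \tag{7}
$$

There is an absolute constant $C_1\ge1$ such that, with $\beta=C_1\sqrt{m\Lambda}$ and with probability at least $1-\delta$, for all followers $i$,

$$
\int_0^\infty Z^2V\,dh\le\beta^2\vartheta_i,\qquad \int_0^\infty Z\|p\|\,dh\le\beta\int_0^\infty\|p\|\,dh. \tag{8}
$$

*Proof.* Fix $i$ and $h$. The matrix of $Q_h$ is $\operatorname{diag}(\sqrt q)\,\tilde L\operatorname{diag}(\sqrt q)\otimes I_m$. The diagonal blocks of its inverse are $(G_{jj}/p_j)I_m$. Consequently, for a standard Gaussian vector $\zeta\in\mathbb R^{mn}$,

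$$
\|p\odot e\|^2\le V\,Q_h(e),\qquad \mathbb E\sup_{Q_h(e)\le R^2}\zeta^\top(p\odot e)\le R\sqrt{mV}. \tag{9}
$$

From $\|e_j\|\le\rho$, $\|\tilde L\|\le2n$ and (2), we also get

$$
s^2V\le R_h(e)^2\le(s^2+2n^2\bar k^2\rho^2)V. \tag{10}
$$

Cover the admissible pairs $(x_0,e)$ by cells in which $x_0$ lies in a ball of radius $\ell$ and $R/2\le R_h(e)\le R$. At most $(1+2\rho/\ell)^m$ balls are needed, and by (10) at most $C\Lambda$ values of $R$. The number of cells is therefore at most $e^{Cm\Lambda}$.

On one cell, let $X$ be the left side of (6). Lemma 2 and (9) give $\operatorname{sd}(X)\le s\sqrt VR$. For the values $X,X'$ at two points of the cell, write

$$
X-X'=\sum_jp_j(e_j-e_j')^\top z_j(x_j')+\sum_jp_je_j^\top\big(z_j(x_j)-z_j(x_j')\big).
$$

Since $\|x_j-x_j'\|\le\|e_j-e_j'\|+\|x_0-x_0'\|$ and $\ell\le\rho$, Lemma 2 gives

$$
\operatorname{sd}(X-X')\le\frac{2s\rho}\ell\|p\odot(e-e')\|+\frac s\ell\sqrt VR\,\|x_0-x_0'\|.
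$$

Compare $X$ with the linear process $\sqrt2\,\frac s\ell\big(2\rho\,\zeta^\top(p\odot e)+\sqrt VR\,\zeta_0^\top x_0\big)$, where $\zeta_0\in\mathbb R^m$ is an independent standard Gaussian vector. The Sudakov–Fernique inequality and (9) yield $\mathbb E\sup X\le C\sqrt m\,(s\rho/\ell)\sqrt VR$.

The left side of (7) is the supremum of $U=\sum_jp_j\theta^\top z_j(x_j)$ over $\|\theta\|\le1$. Here $\operatorname{sd}(U)\le s\|p\|$ and

$$
\operatorname{sd}(U-U')\le s\|p\|\,\|\theta-\theta'\|+\frac s\ell\|p\|\,\|x_0-x_0'\|+\frac s\ell\|p\odot(e-e')\|.
$$

Comparison with a sum of three independent linear processes gives $\mathbb E\sup U\le C\sqrt m\,\big(s\|p\|+(s/\ell)\sqrt VR\big)$ on the cell.

The Borell–TIS inequality and a union bound over the cells now show that

$$
\mathbb P\big\{Z(h)>C(\sqrt{m\Lambda}+t)\big\}\le e^{-t^2},\qquad t\ge0 .
$$

Thus the $L^{2\Lambda}$ norm of $Z(h)$ is at most $C\sqrt{m\Lambda}$, uniformly in $i$ and $h$. By Minkowski's integral inequality, the left sides in (8) have $L^\Lambda$ norms at most $Cm\Lambda\vartheta_i$ and $C\sqrt{m\Lambda}\int_0^\infty\|p\|\,dh$. For $C_1$ large enough, Markov's inequality shows that each of the $2n$ inequalities fails with probability at most $e^{-\Lambda}\le\delta/(2n)$. ∎

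### 4.3 Stability Analysis

The bias and the motion of the leader enter through

$$
D=\max_i\sum_jG_{ij}\bar d_j .
$$

**Theorem 1.** Consider the protocol (3) under Assumptions 1–3, with arbitrary gains $k_i>0$. Let $\delta\in(0,1)$ and $\eta\in(0,1]$. With probability at least $1-\delta$ over the measurement errors, the following holds simultaneously for all leader trajectories and initial states. Every solution that stays in $\mathbb X$ satisfies, for all $i$,

$$
\limsup_{t\to\infty}\|e_i(t)\|\le r_i:=(1+\eta)D+C\sqrt{m\chi}\,\Lambda\;s\,g_i+\frac{Cm\Lambda^2\rho}{\eta\,\ell^2}\;s^2\vartheta, \tag{11}
$$

where $C$ is an absolute constant. Moreover, every solution satisfies $\|e_i(t)\|\le r_i+2\max_j\|e_j(0)\|$ as long as no follower has left $\mathbb X$.

*Proof.* We work on the event (8), which depends only on the measurement errors. Put $\phi=\beta s\sqrt\vartheta/\ell$. For each follower $i$, with its associated $p$, $q$ and $R_h$, define

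$$
J_i(t)^2=\int_0^tR_h\big(e(t-h)\big)^2dh .
$$

Let $J=\limsup_{t\to\infty}\max_iJ_i(t)$ and $E=\limsup_{t\to\infty}\max_i\|e_i(t)\|$. Both are finite, by (10) and the compactness of $\mathbb X$.

*Step 1: energy identity.* Let $S_j=\sum_la_{jl}\|e_j-e_l\|^2+b_{jj}\|e_j\|^2$. From (5) and $2e_j^\top(e_j-e_l)=\|e_j\|^2-\|e_l\|^2+\|e_j-e_l\|^2$, we obtain

$$
\frac d{dt}\|e_j\|^2=-\sum_lH_{jl}\|e_l\|^2-k_jS_j+2e_j^\top\big(d_j+z_j(x_j)\big).
$$

Variation of constants gives

$$
\begin{aligned}
&\|e_i(t)\|^2+\int_0^t\sum_jq_j(h)S_j(t-h)\,dh\\
&\qquad=\sum_jp_j(t)\|e_j(0)\|^2+2\int_0^t\sum_jp_j(h)\big[e_j^\top(d_j+z_j(x_j))\big](t-h)\,dh .
\end{aligned} \tag{12}
$$

The initial term tends to zero, and the terms with $d_j$ contribute at most $2\rho D$. By (6), the Cauchy–Schwarz inequality and (8), the noise contributes at most $2\rho\phi J_i(t)$. Hence $E^2$ and the upper limit of the integral on the left of (12) are both at most $2\rho(D+\phi J)$.

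*Step 2: bound on $J$.* If $q_j\le q_l$, write

$$
\sqrt{q_j}\,e_j-\sqrt{q_l}\,e_l=\sqrt{q_j}\,(e_j-e_l)+(\sqrt{q_j}-\sqrt{q_l})\,e_l .
$$

Squaring, using $2q_j\le q_j+q_l$ and summing over the edges yields

$$
Q_h(e)\le\sum_jq_j(h)S_j+2I(h)\max_j\|e_j\|^2 .
$$

Evaluate this at $e(t-h)$ and integrate over $h$. Step 1 and Lemma 1 give

$$
J^2\le\Big(1+\frac\Lambda2\Big)\,2\rho(D+\phi J)+s^2\vartheta\le3\Lambda\rho(D+\phi J)+\rho^2\phi^2,
$$

where we used $\Lambda\ge1$, $\beta\ge1$ and $\ell\le\rho$. Solving this quadratic inequality gives

$$
J\le4\Lambda\rho\phi+\sqrt{3\Lambda\rho D}. \tag{13}
$$

*Step 3: the tracking error.* Variation of constants in (5) gives

$$
e_i(t)=\sum_jp_j(t)e_j(0)+\int_0^t\sum_jp_j(h)\big[d_j+z_j(x_j)\big](t-h)\,dh . \tag{14}
$$

By (7), (8), the Cauchy–Schwarz inequality and Lemma 1,

$$
\limsup_{t\to\infty}\|e_i(t)\|\le D+3\beta\sqrt{\chi\Lambda}\;sg_i+\phi J .
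$$

By (13) and Young's inequality, $\phi J\le\eta D+5\Lambda\rho\phi^2/\eta$. Substituting $\beta$ and $\phi$ proves (11).

For the last claim, replace the upper limits by suprema over an interval $[0,t_1]$ on which the states lie in $\mathbb X$. With $\epsilon_0=\max_j\|e_j(0)\|$, the initial terms in (12) and (14) are at most $\rho\epsilon_0$ and $\epsilon_0$ in norm. The three steps therefore apply with $D+\epsilon_0$ in place of $D$. ∎

**Remark 1.** Suppose the leader keeps a distance larger than $\max_ir_i+2\max_j\|e_j(0)\|$ from the boundary of $\mathbb X$. Then, on the event of Theorem 1, no follower reaches the boundary, so confinement to $\mathbb X$ need not be assumed.

**Remark 2.** To compare with (1), take unit gains and fix $m$, $\eta$ and $\rho/\ell$. Noise of size $s$ at every agent contributes order $s\sqrt n/\lambda_{\min}(\tilde L)$ to (1). Taking norms inside (14) gives the elementary worst-case bound $sT$, which is no larger. Theorem 1 improves this to $sT^{3/4}$ or less on every graph, up to logarithms.

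To see this, note that $G_{i\cdot}$ is the potential of a unit current from $i$ to the leader, so it changes by at most one across each edge. Summing along a path to the leader gives $T_i\ge G_{ii}^2/2$. With (2), it follows that

$$
g^2\le\vartheta\le\sqrt2\,T^{3/2}.
$$

Since $\|e_i\|\le\rho$, the last term of (11) can be replaced by its geometric mean with $\rho$, which has order $s\sqrt\vartheta$. If $n_b$ followers are linked to the leader, then $T\ge n/n_b$, so the gain grows as leader links become rare.

## 5 Examples

We give two analytic examples. The first shows that the terms in (11) cannot be reduced in general. The second evaluates (11) for the kernel used in [1]. In both, all agents have the same training inputs, so the weights form a constant matrix $W=(w_{ij})$.

Put $\Delta=1$ for individual learning and $\Delta=1+d_{\max}$ for the rule (4). The rows of $W$ sum to one, and each row and column has at most $\Delta$ nonzero entries. Hence $\|W\|\le\sqrt\Delta$ and $\sum_jw_{ij}^2\ge1/\Delta$.

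### 5.1 A Matching Lower Bound

Let $m=1$, $\mathbb X=[\frac12,\frac32]$ and $\kappa(x,x')=xx'$. Draw $\tau$ from this prior independently of the measurement errors, so that $\tau(x)=\theta x$ with $\theta\sim\mathcal N(0,1)$. Each agent has $M$ observations at $x=1$. The leader rests at $x_l=1$, and $v_i=\bar v\ge0$ is constant. Put

$$
s_0=\frac{\sigma_o\sqrt M}{M+\gamma}.
$$

With $\ell=\rho=1$, the number $s=\frac32s_0\sqrt\Delta$ is a noise level. The closed loop is affine, so its solutions are defined on all of $\mathbb R^n$.

**Theorem 2.** In this example, take any graph satisfying Assumption 1, any gains, any $\gamma>0$ and any follower $i$. With probability at least $1/4$, the solution with $e(0)=0$ satisfies

$$
\liminf_{t\to\infty}e_i(t)\ge\frac{\bar v\,T_i}2+\frac{s_0\,g_i}{4\sqrt\Delta}+\frac{s_0^2\,\vartheta_i}{32\Delta}. \tag{15}
$$

*Proof.* We have $\tau(x)-\tilde\mu_j(x)=c_jx$, where

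$$
c=\frac{\gamma\theta}{M+\gamma}\mathbf 1+s_0W\zeta
$$

and $\zeta$ is a standard Gaussian vector independent of $\theta$. Thus $c$ is centered Gaussian. Its covariance has nonnegative entries, and the diagonal entries are at least $s_0^2/\Delta$. The closed loop is

$$
\dot x=-H(x-\mathbf 1)+\operatorname{diag}(c)\,x+\bar v\mathbf 1 .
$$

Start the walk of Section 2.2 at $i$, and write $\mathbf E_i$ for expectation over the walk. Let $t_a$ be its absorption time, $Y_j(t)$ the time it spends at $j$ up to time $t$, and $Y=Y(\infty)$. The Feynman–Kac formula gives

$$
x_i(t)=\mathbf E_i\Big[e^{c^\top Y(t)}+\bar v\int_0^{\min\{t,t_a\}}e^{c^\top Y(h)}dh\Big].
$$

By Fatou's lemma,

$$
\liminf_{t\to\infty}e_i(t)\ge\Psi(c):=\mathbf E_i\Big[e^{c^\top Y}-1+\bar v\int_0^{t_a}e^{c^\top Y(h)}dh\Big],
$$

where the value $+\infty$ is allowed. By the Markov property, $\mathbf E_iY_j=G_{ij}$ and $\mathbf E_iY_j^2=2G_{ij}G_{jj}$.

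First, $e^y-1\ge y$ gives $\Psi(c)\ge(Gc)_i$. This is a centered Gaussian variable with variance at least $s_0^2g_i^2/\Delta$. Hence

$$
\mathbb P\Big\{\Psi(c)\ge\frac{s_0g_i}{2\sqrt\Delta}\Big\}\ge\frac14. \tag{16}
$$

Second, $e^y+e^{-y}\ge2+y^2$ gives

$$
\Psi(c)+\Psi(-c)\ge B(c)+2\bar vT_i,\qquad B(c)=\mathbf E_i\big[(c^\top Y)^2\big].
$$

The quadratic form $B$ is positive semidefinite, and its mean $\bar B$ is at least $2s_0^2\vartheta_i/\Delta$. Write $B(c)$ as a sum of independent squared standard Gaussians with weights $\lambda_l\ge0$, so that $\sum_l\lambda_l=\bar B$. Then

$$
\mathbb P\{B\le\bar B/16\}\le e^{1/2}\,\mathbb E\,e^{-8B/\bar B}=e^{1/2}\prod_l\Big(1+\frac{16\lambda_l}{\bar B}\Big)^{-1/2}\le\sqrt{\frac e{17}}<\frac12 .
$$

Since $c$ and $-c$ have the same law, it follows that

$$
\mathbb P\Big\{\Psi(c)\ge\bar vT_i+\frac{s_0^2\vartheta_i}{16\Delta}\Big\}\ge\frac14. \tag{17}
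$$

Use whichever of (16) and (17) has the larger threshold. That threshold is at least the average of the two, which is the right side of (15). ∎

**Remark 3.** The bias in this example vanishes as $\gamma\to0$. For bounded $\chi$ and $\Delta$, the maxima over $i$ of (11) and (15) then agree up to logarithms, both being of order $\bar vT+sg+s^2\vartheta$. Where (15) exceeds $1/2$, it says that follower $i$ leaves $\mathbb X$.

The bounds also agree for the unmodified protocol of [1], with $\bar v=0$ and $\gamma=\sigma_o^2\le M$, if the degrees, the gains and $\chi$ are bounded. In that case the bias is at most $3|\theta|s_0^2$ and $T\le\bar k(1+d_{\max})\vartheta$, so $D$ is absorbed by the last term of (11).

### 5.2 Sample Size for the Squared Exponential Kernel

To profit from Theorem 1, the bias must be smaller than the noise. Following the idea of [11], [12], each agent regularizes as if it held the data of the whole network.

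**Corollary 1.** Let Assumptions 1–3 hold with $\mathbb X=[0,1]^m$, equal gains $k$ and a squared exponential kernel. Let the coordinates of $\tau$ be drawn from this prior, independently of the measurement errors. Suppose that all agents use $\gamma=\sigma_o^2/n$ and the same regular grid of $M\ge C\log^{2m}(2nM)$ points, and that $\|W\|\le\bar w$. Then, with probability at least $1-\delta$, every solution that stays in $\mathbb X$ satisfies

$$
\limsup_{t\to\infty}\max_i\|e_i(t)\|\le2\bar vT+\tilde O\Big(\frac g{\sqrt M}+\frac\vartheta M\Big).
$$

Here $\tilde O$ hides a power of $\log(2nM/\delta)$. The constants, here and in the proof, depend only on $m$, $k$, $\sigma_o$, $\bar w$ and the kernel.

*Proof.* We use the method of norming sets [19]. Let $N=\lceil\log(2nM)\rceil$, and let $P$ be a polynomial of degree at most $N$. Markov's polynomial inequality gives $\sup_{\mathbb X}|\partial_aP|\le2N^2\sup_{\mathbb X}|P|$ for each coordinate $a$. Hence $|P|\ge\frac12\sup_{\mathbb X}|P|$ on a subcube of side $1/(4mN^2)$. By the condition on $M$, this subcube contains at least $MN^{-2m}/C$ of the grid points $x^{(l)}$. Therefore

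$$
\sup_{\mathbb X}|P|^2\le\frac{CN^{2m}}M\sum_lP(x^{(l)})^2 .
$$

Fix $x\in\mathbb X$, and let $\mathcal L$ be one of the functionals $P\mapsto P(x)$ and $P\mapsto N^{-2}\partial_aP(x)$. By duality, there is $y\in\mathbb R^M$ such that $\mathcal LP=\sum_ly_lP(x^{(l)})$ for all these polynomials and $\|y\|^2\le CN^{2m}/M$. In particular, $\|y\|_1\le CN^m$.

The kernel is a constant multiple of $\mathbb E\,e^{\mathrm i\omega^\top(x-x')}$ for a Gaussian vector $\omega$. On $\mathbb X$, the Taylor remainder of $e^{\mathrm i\omega^\top x}$ after degree $N$ and its first derivatives are bounded by $\|\omega\|_1^{N+1}/N!$. For each coordinate $f$ of $\tau$, it follows that

$$
\mathbb E\Big|\mathcal Lf-\sum_ly_lf(x^{(l)})\Big|^2\le CN^{2m}\,\frac{\mathbb E\|\omega\|_1^{2N+2}}{N!^2}\le N^{2m}\frac{C^N}{N!}\le\frac{CN^{2m}}{nM}.
$$

The vector $\mathcal L\alpha_j$ minimizes this mean square error plus $\gamma\|y\|^2$ over all $y$. For $y=\mathcal L\alpha_j$, both summands are thus at most $CN^{2m}/(nM)$.

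The bound on the second summand shows that $s=CN^m/\sqrt M$ is a noise level for $\ell=N^{-2}$. The bound on the first shows that the bias, which is the same Gaussian field for all agents, and its first derivatives have standard deviations at most $CN^{m+2}/\sqrt{nM}$. Comparison with a linear process and the Borell–TIS inequality bound the supremum of the bias by $\tilde O((nM)^{-1/2})$, with probability at least $1-\delta/2$.

Since $T\le\sqrt n\,g$, we obtain $D\le\bar vT+\tilde O(g/\sqrt M)$. Now apply Theorem 1 with $\eta=1$ and $\delta/2$. ∎

If $\bar v\le\epsilon/(4T)$, accuracy $\epsilon$ is therefore guaranteed with

$$
M=\tilde O\Big(1+\frac{g^2}{\epsilon^2}+\frac\vartheta\epsilon\Big)
$$

samples per agent. The table compares this with the sample sizes that (1) and the worst-case bound of Remark 2 require when each model has an error of order $M^{-1/2}$. It assumes unit gains, one leader link and bounded $\|W\|$, as for individual learning. Logarithms are omitted.

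| Graph | $T$ | $g^2$ | $\vartheta$ | Radius (1) | Worst case per agent | Corollary 1 |
|---|---|---|---|---|---|---|
| Path, leader at one end | $n^2$ | $n^3$ | $n^3$ | $n^5/\epsilon^2$ | $n^4/\epsilon^2$ | $n^3/\epsilon^2$ |
| Bounded effective resistances (complete graphs, expanders) | $n$ | $n$ | $n$ | $n^3/\epsilon^2$ | $n^2/\epsilon^2$ | $n/\epsilon^2$ |
| $n^{2/3}$ paths of length $n^{1/3}$ joined at the linked follower | $n$ | $n$ | $n^{4/3}$ | $n^3/\epsilon^2$ | $n^2/\epsilon^2$ | $n/\epsilon^2+n^{4/3}/\epsilon$ |

The entries are for $\epsilon\le1$ and follow from three facts. On a tree, $G_{ij}$ counts the edges shared by the paths from $i$ and $j$ to the leader. With one leader link, $1\le G_{ij}\le G_{jj}$. Finally, $\mathbf 1^\top G\mathbf 1/n\le1/\lambda_{\min}(\tilde L)\le T$.

In the first two rows, one factor $n$ is gained by bounding each agent separately, which is elementary. The second factor $n$ comes from the averaging of the noise.

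## 6 Conclusions

We have shown that the consensus coupling averages the measurement noise in the agents' Gaussian process models, even though the models are evaluated inside the feedback loop. The resulting bound holds on every connected undirected graph and for all positive gains. For gains of bounded ratio, its dependence on the graph and the noise level is optimal up to logarithms, for individual learning on all such graphs and for neighbor aggregation on graphs of bounded degree. The lower bound uses a linear kernel, and we do not claim optimality for each kernel or in the ratio $\rho/\ell$. Directed graphs, higher-order agents and data collected online are not covered.
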